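# Fault Tolerant K-Center with Arbitrary Monotone Requirements: A Constant Factor in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a fault tolerant K-center problem, K centers are placed in a metric space so that every vertex has adequate backup service. Several meanings of "adequate" have been studied, such as having α centers nearby, and each has its own approximation algorithm.

We give one algorithm for all monotone requirements. Each vertex may impose its own condition on the sorted list of its distances to the centers. We assume only that the condition can be tested in polynomial time and is preserved when distances decrease. If some K centers meet all the conditions, then in deterministic polynomial time we find at most K distinct centers that meet them after distances are divided by an absolute constant. The constant is large, but it does not depend on the metric, on K, or on the conditions. The result does not extend to opening costs: the α-neighbor problem with weights, costs and vertex-dependent α has no constant factor approximation unless P = NP.

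## 1. Introduction

The basic K-center problem asks for K points of a finite metric space $(V,d)$ that minimize the largest distance from a vertex to its nearest chosen point. It can be approximated within a factor of 2 [10, 11].

When centers can fail, the nearest center is not the only one that matters. In Krumke's α-neighbor problem [13], every vertex that is not itself a center needs α centers nearby. Khuller, Pless and Sussmann [12] and Chaudhuri, Garg and Ravi [4] obtained a factor of 2 for it. The former paper also gives constant factors when centers are not exempt, when centers must be chosen from a set of suppliers, and when vertices have weights.

Other notions of service have followed. Chakrabarty, Cote and Sarkar [3] give a factor of 3 for suppliers with vertex-dependent α, and go on to treat outliers. Deng [5] measures service by a norm of a client's connection distances. Gaar, Joosten and Sinnl [8] use the sum of the α smallest distances. In the cooperative covering model of Berman, Drezner and Krass [2], signals from all the centers add up and must reach a threshold.

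We ask whether a constant factor depends on the particular notion of service at all. The *monotone K-center problem* is defined as follows. We are given a metric with rational distances on $n\ge2$ vertices, a set $F\subseteq V$ of sites, and a positive integer $K\le |F|$. For a multiset $X$ of vertices let

$$\delta(v,X)=\big(\delta^{(1)}(v,X),\ldots,\delta^{(K)}(v,X)\big),$$

where $\delta^{(j)}(v,X)$ is the distance from $v$ to its $j$th nearest member of $X$, or $\infty$ if $|X|<j$. Every vertex has a *requirement* $A_v\subseteq[0,\infty]^K$, given by a polynomial time membership test. Requirements are monotone: if $z\in A_v$ and $z'\le z$, then $z'\in A_v$. A set $S\subseteq F$ with $|S|\le K$ has *dilation* $\rho$ if

$$\delta(v,S)/\rho\in A_v\qquad\text{for all }v\in V.$$

It is *feasible* if it has dilation 1.

A requirement may offer alternatives, such as "one center within 2 miles, or three within 10, or twenty within 100". The exemption in the α-neighbor problem is the simplest example. With alternatives, we do not know in advance how many centers a vertex needs, or within what radius.

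### 1.1. Our Results

We give a deterministic polynomial time algorithm that finds a set of dilation $\rho=180001$ whenever a feasible set exists (Theorem 2.9). It uses no extra centers. There is no restriction on the metric or on how many of the $K$ distances a requirement involves.

This gives a constant factor approximation for minimizing $\max_v f_v(\delta(v,S))$, whenever the functions $f_v$ are nonnegative, monotone, computable in polynomial time, and satisfy $f_v(\lambda z)\le\lambda f_v(z)$ for $\lambda\ge1$ (Corollary 2.10). Convexity is not needed. We also show that no such theorem holds with opening costs unless P = NP (Theorem 3.1).

The table lists some cases. A dash means that we know of no earlier polynomial time constant bound.

| Requirement at $v$ | Earlier | Here |
|---|---|---|
| α centers nearby, with weights, centers exempt or not | 3 [12] | $O(1)$ |
| $\alpha(v)$ centers nearby, with weights, centers exempt | – | $O(1)$ |
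| Any list of alternatives (number, radius) | – | $O(1)$ dilation |
| $\sum_{s\in S}\varphi_v(d(v,s))\ge1$, with $\varphi_v\ge0$ nonincreasing | – | $O(1)$ dilation |
| Any monotone requirement | – | $O(1)$ dilation |
| $\alpha(v)$ centers nearby, with weights and costs, centers exempt | – | NP-hard for every constant |

Both the constant and the exponent of the running time are large, and we have not optimized them. The specialized algorithms remain far better on their own problems. A dilation below 3 is NP-hard, already for the K-supplier problem [11].

Our decomposition bounds overlaps by ratios of ball sizes that telescope over the scales, an idea from tree embeddings [1, 6, 7]. We also use the heavy path idea [16]. Recursion with varying precision appears in fixed point computation [15] and in parity games [14]. The proofs below do not rely on results from these papers.

## 2. Monotone K-Center Problems

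Suppose first that the metric is a hierarchy of well separated clusters. Once we know how many centers each enclosing cluster has, we can find the number that a cluster needs by binary search, since a larger number only helps its subclusters. Three difficulties remain.

- The hierarchy may be deep. We avoid searching for a dominant subcluster by giving it whatever budget is left.
- Even $\log n$ nested binary searches take superpolynomial time. We therefore solve the early rounds of each search only coarsely.
- In a general metric, neighboring clusters compete for the same centers. We add centers one at a time, and stop near any ball that already holds enough of them to pay for a complete local solution.

Throughout this section, $S^*$ is a fixed feasible set. We write $B(a,r)$ for the set of vertices within distance $r$ of a vertex or set $a$. We write $X(R)$ for the number of members of a multiset $X$ that lie in $R$. Provisional centers are called *tokens*. They may be placed on any vertex, and several may share one.

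### 2.1. Covering numbers

Let $r_i=300^i r_0$, where $r_1$ is half the smallest positive distance. Let $h$ be the least index for which $r_h$ is at least the diameter. Then $h$ is polynomial in the input length. Define the covering numbers $C_i(v,X)=X(B(v,r_i))$.

Given nonnegative integers $y_0,\ldots,y_h$, define $z\in[0,\infty]^K$ by $z_j=r_{i-1}$, where $i$ is the least index with $y_i\ge j$. Here $r_{-1}=0$, and $z_j=\infty$ if there is no such index. Let $P_v(y_0,\ldots,y_h)$ be the statement that the coordinatewise maximum of $z$ and $\delta(v,F)$ belongs to $A_v$.

This statement stays true when any $y_i$ increases. Since $\delta(v,F)\le\delta(v,S^*)$, we have:

**(P1)** $P_v(C_0(v,S^*),\ldots,C_h(v,S^*))$ holds.

**(P2)** $P_v(y_0,\ldots,y_h)$ holds whenever $y_0\ge K$.

**Lemma 2.1:** *Suppose $|X|\le K$ and $P_v(C_1(v,X),\ldots,C_{h+1}(v,X))$ holds for all $v$. Then a set of dilation $2\cdot300^2+1$ can be found in polynomial time.*

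*Proof.* Let the tokens choose sites in turn, each taking the nearest site not yet taken. Call the resulting set $S$. We claim that

$$\delta^{(j)}(v,S)\le 2\delta^{(j)}(v,X)+\delta^{(j)}(v,F).$$

This is clear if the $j$ sites nearest to $v$ are all taken. Otherwise one of them, $f$, was always available. Then each token $t$ moved at most $d(t,v)+d(v,f)$, which gives the claim.

The vector $z$ associated with $(C_1(v,X),\ldots,C_{h+1}(v,X))$ satisfies $\delta(v,X)\le300^2z$. For coordinates with $z_j=0$ this uses $B(v,r_1)=\{v\}$. The lemma follows. □

### 2.2. Cells

We build nested partitions of $V$ into *cells* of levels $0,\ldots,h$. A cell $a$ has a level $\ell(a)$ and a representative $x_a\in a$. We abbreviate $r_{\ell(a)}$ to $r_a$. Cells of different levels are regarded as different even if they are equal as sets.

The cells of level 0 are the singletons. To form level $i$, repeat the following. Among the unassigned cells of level $i-1$, pick one whose representative $x$ maximizes $|B(x,23r_i)|$. Form a cell with representative $x$, whose children are all unassigned cells with representatives within $46r_i$ of $x$.

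By induction, $a\subseteq B(x_a,47r_a)$, so $a$ has diameter at most $94r_a$. Level $h$ has one cell, the *root*. The words ancestor and descendant are used in the proper sense. Put

$$Q(a)=B(a,15r_a),\qquad Y(a)=B(a,16r_a),\qquad U(a)=B(a,17r_a).$$

A cell $c$ with $1\le\ell(c)<h$ is a *core* if it has more than half the vertices of its parent, and the parent contains $B(c,20r_{\ell(c)+1})$. All other cells are *ordinary*. The *block* of a core $c$ is

$$Z(c)=\{p:\ \ell(p)\le\ell(c),\ d(p,c)\le20r_p\}.$$

It includes $c$ and its descendants. All its representatives are within $114r_c$ of $x_c$.

**Lemma 2.2:** *Let $c$ be a core of level $i$.*

*(a) Every cell of level at most $i$ within distance $20r_{i+1}$ of $c$ descends from the parent of $c$. This includes every cell of $Z(c)$.*

*(b) If $c'\ne c$ is a core of level at least $i$ and is not an ancestor of $c$, then $d(c,c')>20r_{i+1}$ and $Z(c)\cap Z(c')=\emptyset$.*

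*Proof.* A cell as in (a) meets the parent of $c$ and has lower level. In (b), $c'$ is disjoint from the parent of $c$, because a cell has at most one core child. This gives the distance bound. A common cell of the two blocks would give $d(c,c')\le(20+94+20)r_i$. □

In particular, every core in $Z(c)$ other than $c$ descends from $c$.

Call a cell *primary* if it or its parent is ordinary. Let $\Gamma(a)$ be the set of primary cells $p$ with $\ell(p)<\ell(a)$ and $Y(p)\subseteq Y(a)$. Define

$$\omega(a)=1+4\sum_{p\in\Gamma(a)}\omega(p).$$

These numbers will control both the errors and the running time.

**Lemma 2.3:** $\omega(\mathrm{root})\le125n^9$.

*Proof.* Fix $v$, and put $g_i=|B(v,r_{i+1})|/|B(v,r_i)|$. Then $g_0g_1\cdots g_h=n$.

At most $g_i$ cells of level $i$ meet $B(v,21r_i)$. This is clear for $i=0$. For $i\ge1$, such a cell $a$ has a child whose representative $y$ is within $22r_i$ of $v$. The greedy choice gives

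$$|B(x_a,23r_i)|\ge|B(y,23r_i)|\ge|B(v,r_i)|.$$

The balls $B(x_a,23r_i)$ are disjoint and lie in $B(v,91r_i)$, which proves the bound.

Suppose $1\le i<h$ and $g_ig_{i+1}<2$. Then the level $i$ cell containing $v$ contains $B(v,21r_i)$. Its parent contains $B(v,21r_{i+1})$ and lies in $B(v,r_{i+2})$. So that cell is a core.

Let $N_i(v)$ count the primary cells of level $i$ that meet $B(v,21r_i)$. We have shown that $N_i(v)\le g_i$, and that $N_i(v)=0$ if $1\le i\le h-2$ and $g_ig_{i+1}g_{i+2}<2$. Thus $N_i(v)>0$ for at most $3\log_2n+3$ levels.

Finally, $\omega(\mathrm{root})$ is the sum of $4^{L-1}$ over all chains $\mathrm{root}=a_1,\ldots,a_L$ with $a_{k+1}\in\Gamma(a_k)$. A vertex of $a_L$ lies in every $Y(a_k)$. Hence

$$\omega(\mathrm{root})\le\sum_v\prod_i(1+4N_i(v))\le n^2\,5^{3\log_2n+3}\le125n^9.\qquad\square$$

### 2.3. Schedules

Each cell $a$ of positive level has a *domain* $D(a)$.

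- If $a$ is ordinary, $D(a)$ consists of the cells of level $\ell(a)-1$ that meet $Q(a)$, together with their descendants. Each such cell $p$ has $U(p)\subseteq Y(a)$.
- If $a$ is a core, $D(a)=Z(a)\setminus\{a\}$.

A core in $D(a)$ is *outer* if it has no core ancestor in $D(a)$. If $a$ is a core and has a core child, that child is the *tail* of $a$.

The parent of an outer core is either $a$ or an ordinary cell of $D(a)$. The only case to check is that of a core of level $\ell(a)-1$ when $a$ is ordinary. Such a core meets $Q(a)$, so its parent meets $a$ and must equal $a$. Consequently every outer core other than a tail is primary. By Lemma 2.2, the blocks of the outer cores are disjoint subsets of $D(a)$.

The *own cells* of $a$ are obtained from $D(a)$ by removing the outer cores and their descendants. If $a$ is a core, we also remove all cells that do not descend from $a$. Own cells are ordinary.

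The *schedule* of $a$ has one step for each outer core, standing for its whole block. It also has one step for each cell of $D(a)$ outside these blocks. Steps are sorted by increasing level, with ordinary cells before cores of the same level. The tail, if there is one, is then moved to the end.

Recursively replacing each core by its own schedule gives a linear order on the ordinary cells of $D(a)$.

**Lemma 2.4:** *Let $a$ be ordinary, and let $p,q\in D(a)$ be ordinary.*

*(a) If $\ell(q)<\ell(p)$ and $d(p,q)\le19r_p$, then $q$ precedes $p$.*

*(b) Let $c\in D(a)$ be a core with $q\in Z(c)$ and $p\notin Z(c)$. If $\ell(p)\le\ell(c)$ and $d(p,q)\le34r_c$, then $p$ precedes $q$.*

*Proof.* (a) Let $a'$ be the cell in whose schedule $p$ and $q$ fall into different steps. The step of $p$ has level at least $\ell(p)$, so we are done if $q$ is itself a step. Otherwise $q\in Z(c)$ for an outer core $c$, and

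$$d(p,c)\le19r_p+114r_q\le20r_p.$$

Since $p\notin Z(c)$, we get $\ell(p)>\ell(c)$. So the step of $c$ comes first, unless $c$ is the tail. In that case $p$ would be a cell of level $\ell(a')$ different from $a'$. This contradicts $B(c,20r_p)\subseteq a'$.

(b) Let $a'$ be the cell whose schedule has $c$ as a step. We have $d(p,c)\le148r_c$, so $p$ descends from the parent of $c$ and belongs to $D(a')$. If $p$ is itself a step, it comes before $c$. Otherwise $p\in Z(c')$ for another outer core $c'$, and $d(c,c')\le262r_c$. Lemma 2.2(b) gives $\ell(c')<\ell(c)$. Thus $c'$ is not the tail, and it comes before $c$. □

### 2.4. The algorithm

A *context* for a cell $a$ of level $i$ is a vector $\tau=(\tau_{i+1},\ldots,\tau_h)$ of nonnegative integers. It records the covering numbers promised at larger scales. A *backup* for an ordinary cell $a$ under $\tau$ is a multiset $R$ of vertices of $Y(a)$ such that

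$$P_v(C_1(v,R),\ldots,C_{i+1}(v,R),\tau)\quad\text{holds for all }v\in Q(a).$$

By (P2), putting $K$ tokens on each vertex of $Q(a)$ gives a backup under every context. This is the *default outcome* for an ordinary cell. Its size is at most $nK$.

The procedure TRIAL tests a budget for a cell, and SEARCH looks for a small budget that works. They operate on a *state*. A state consists of a multiset $X$ of tokens, *values* $u(p)$ for some cells, and a backup $R(p)$ of size $u(p)$ for each ordinary cell that has a value.

A trial of an ordinary cell $a$, with budget $m$ and context $\tau$, starts a *run* with a fresh, empty state. The trials and searches of cores in that run share its state. Searches of ordinary cells make their own runs and leave this state unchanged. Within the run, the context of $p\in D(a)$ consists of the values of its ancestors in $D(a)$, then $m$, then $\tau$. Contexts are passed implicitly.

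A ball $B(w,5r_q)$ is *full* if $q$ is an ordinary cell with a value, $w\in q$, and $X(B(w,5r_q))\ge u(q)$. Its level is $\ell(q)$. It *stops* a cell $p$ if $\ell(p)<\ell(q)$ and $d(w,x_p)\le4r_q$. A cell $p$ is *filled* if $X(B(x_p,130r_p))\ge u(p)$.

The *default outcome* for a core $a$ is the following change of state. Its ordinary descendants receive their default backups and the corresponding values. The core $a$ and its core descendants receive value 0. Finally, $nK$ tokens are added at $x_p$ for every $p\in Z(a)$.

The size of an outcome for a core is the number of tokens it adds. All default outcomes have size at most $M=n^2K(h+1)$. For an integer precision $s\ge0$, put $\varepsilon_s=M(3/4)^s$.

```
TRIAL(a, m, s).
  if a is ordinary, start an empty state.
  else set u(a) = m + X(B(a, 5 r_a)).
  for each own cell p of a, parents before children, do
      R(p) = SEARCH(p, s).
      u(p) = |R(p)|.
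      add min{u(p), ⌊ω(p) ε_s⌋} spare tokens at x_p.
  for each step p of the schedule of a, except the tail, do
      if p is a core, call SEARCH(p, s).
      else while p is neither filled nor stopped do
          add a fill token at x_p.
  let b be the number of tokens that X has gained in this trial.
  if b > m, fail.
  if a has a tail c, succeed or fail as TRIAL(c, m − b, s) does.
  else add m − b tokens at x_a and succeed.
end-proc

SEARCH(a, s).
  if a has level 0, return a smallest backup for a.
  let best be the default outcome for a, and H its size.
  for k = 0 to s − 1 do
      m = ⌊H − ω(a) ε_k / 2⌋.
      if m ≥ 0 and TRIAL(a, m, k) succeeds
          let best be its outcome, and set H = m.
  return best.
end-proc
```

For a singleton $\{v\}$, a backup consists of copies of $v$, so the smallest one is found by trying $0,\ldots,K$.

For a core, every trial in SEARCH starts from the state in which SEARCH was called. At the end, the best outcome is applied to that state and all others are discarded. For an ordinary cell, the outcome of a successful trial is the backup constructed in Lemma 2.5.

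A successful trial adds exactly $m$ tokens. Since $H$ never increases, ordinary cells have values at most $nK$. All tokens added by a trial or search of a core $c$ lie on representatives of cells of $Z(c)$.

Every value is defined before it is used. To see this, let $c$ be an outer core of $a$. Its ancestors in $D(a)$ are own cells of $a$. Now let $p\in Z(c)$ be neither $c$ nor a descendant of $c$. Then $p$ and its ancestors up to level $\ell(c)$ lie in $Z(c)$ and are ordinary. Its higher ancestors are those of $c$. So $p$ is also an own cell of $a$, and it has a value before the block is entered.

### 2.5. Every vertex is served

**Lemma 2.5:** *The final state of a successful trial of an ordinary cell $a$ with budget $m$ can be converted, in polynomial time, into a backup for $a$ of size $m$.*

*Proof.* We use induction on $i=\ell(a)$, so the backups in the state are valid under their contexts. The final $X$ has $m$ tokens, all in $Y(a)$, and every cell of $D(a)$ has a value.

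Every such cell is filled or stopped. For ordinary cells this follows from the while loop or from a default outcome. A core either has value 0, or its trial added its entire budget within $114$ times its scale of its representative. In both cases it is filled. Later additions preserve these properties.

Scan the full balls in order of nonincreasing level, and *choose* each one that is disjoint from those already chosen. In each chosen ball $B(w,5r_q)$, replace $u(q)$ tokens by $R(q)$. Call the result $X'$. It has $m$ tokens, all in $Y(a)$. We may regard each token as moving at most once, by at most $(5+94+16)r_q=115r_q$.

Fix $v\in Q(a)$. Say that a chosen ball $B(w,5r_q)$ *reaches* $v$ if $d(v,w)\le15r_q$. If some chosen ball reaches $v$, take one of highest level $j$, with center $w$. Otherwise put $j=-1$ and $w=v$. Let $p_l$ be the level $l$ cell containing $w$.

If $j\ge0$, then $v\in Q(p_j)$ and $X'$ contains $R(p_j)$. Hence

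$$P_v\big(C_1(v,X'),\ldots,C_{j+1}(v,X'),\,u(p_{j+1}),\ldots,u(p_{i-1}),\,m,\,\tau\big)$$

holds. For $j=-1$ the same statement holds by the backup of $\{v\}$. Also $C_{i+1}(v,X')=m$, since $Y(a)$ has diameter at most $126r_i$. It remains to show that $C_{l+1}(v,X')\ge u(p_l)$ for $j<l<i$.

We have $d(v,x_{p_l})\le48r_l$. Suppose a full ball of level $l'>l$ stops $p_l$. Its center is within $5r_{l'}$ of $v$, and it meets a chosen ball of level at least $l'$. That chosen ball reaches $v$, contrary to the choice of $j$.

So $p_l$ is filled, and $X$ has $u(p_l)$ tokens within $178r_l$ of $v$. A chosen ball of level above $l$ that contained one of them would also reach $v$. Therefore each of them moves at most $115r_l$, and ends within $293r_l\le r_{l+1}$ of $v$. □

### 2.6. The number of centers

Failed trials supply our lower bounds. For the analysis, we attach a list of fill tokens, called *witnesses*, to each failed trial and to each search of positive level.

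- For a failed trial with budget $m$, go through its steps in order. List the fill tokens of each ordinary step, the witnesses of each search of a core, and the witnesses of the tail trial if it was called. Keep at most the first $m+1$.
- For a search whose outcome has size $H$, take the list of its last failed trial, or the empty list if none failed. Keep at most the first $H$.

**Lemma 2.6:** *A failed TRIAL$(a,m,s)$ has at least $m+1-\omega(a)\varepsilon_s/4$ witnesses. A SEARCH$(a,s)$ of positive level whose outcome has size $H$ has at least $H-\omega(a)\varepsilon_s$ witnesses.*

*Proof.* We use induction on the level. A failed trial and its chain of tail trials add at least $m+1$ tokens. An own cell $p$ contributes at most $\omega(p)\varepsilon_s$ spare tokens. A searched core $p$ adds at most $\omega(p)\varepsilon_s$ more tokens than it has witnesses. Over the whole chain, these cells are distinct members of $\Gamma(a)$. The total loss is therefore at most $\omega(a)\varepsilon_s/4$. Truncation preserves the bound, since a list is only cut down to one more than the budget of its trial.

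For the search, we claim that before round $k$ the last failed trial has at least $H-\omega(a)\varepsilon_k$ witnesses, counting zero if none has failed. This holds for $k=0$ because $H\le M$. Put $g=\omega(a)\varepsilon_k$. There are three cases.

- If $m<0$, then $H<g/2$.
- If the trial succeeds, $H$ drops by at least $g/2$.
- If it fails, it has at least $m+1-g/4>H-3g/4$ witnesses.

In each case the claim holds for $k+1$. □

Now let $W$ be the witness list of a failed trial of an ordinary cell $a$. The cell and level of a witness are those of the step that created it. By construction, $W$ follows the linear order of Section 2.3. Moreover, for each core $c\in D(a)$, all members of $W$ with cells in $Z(c)$ come from a single trial of $c$.

A witness may have been discarded from the state along with its trial. The next lemma shows that a nearby token stands in for it.

**Lemma 2.7:** *Let $t\in W$ have cell $p$. Just before $t$ is added, the earlier witnesses have distinct partners in $X$ with the following properties.*

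*(a) No partner is a spare token added directly by a trial still in progress.*

*(b) If a witness was created before the start of a trial still in progress, its partner was in $X$ when that trial started.*

*(c) Let an earlier witness have cell $q$, and suppose that $\ell(p)\le j$ and $d(p,q)\le34r_j$. Then for every core $c\in D(a)$ of level at least $j$, $q\in Z(c)$ implies $p\in Z(c)$. Moreover, the partner of this witness is within $r_j$ of $x_q$.*

*Proof.* Let $t'$ be an earlier witness. If all trials enclosing its creation are still in progress, then $t'$ is in $X$ and is its own partner.

Otherwise consider the outermost such trial that has ended. It is not a tail call, since a trial ends when its tail trial ends. So it belongs to the search of a core $c$, called by a trial still in progress. That search has finished, because only one of its trials contributes to $W$. It added $H$ tokens to $X$ and has at most $H$ witnesses. Give those witnesses distinct partners among these tokens. Properties (a) and (b) follow.

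The first assertion of (c) follows from Lemma 2.4(b), since $p$ does not precede $q$. If $t'$ is not its own partner, the core $c$ above has $q\in Z(c)$ and $p\notin Z(c)$. Hence $\ell(c)<j$, and the partner is within $228r_c\le r_j$ of $x_q$. □

Call a context $\tau$ for a cell $a$ *generous* if $C_j(v,S^*)\le\tau_j$ for all $v\in Y(a)$ and all $\ell(a)<j\le h$.

**Lemma 2.8:** *If $a$ is ordinary and its context is generous, then SEARCH$(a,s)$ returns a backup of size at most $S^*(U(a))+\omega(a)\varepsilon_s$.*

*Proof.* We use induction on $i=\ell(a)$. For $i=0$ the claim follows from (P1).

For $i\ge1$, by Lemma 2.6 it suffices to show that the witness list $W$ of any failed trial of $a$ satisfies $|W|\le S^*(U(a))$. Let $m$ be the budget of the trial. If $C_i(v,S^*)>m$ for some $v\in Y(a)$, then $|W|\le m+1\le S^*(U(a))$. So assume that there is no such $v$.

We give each witness a *region* and a *rank*. Let its cell be $p$, and consider the context of $p$ at the time the witness was created.

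- If that context is generous, the witness is *regular*. Its region is $U(p)$ and its rank is $\ell(p)$.
- Otherwise it is *exceptional*. Choose $v\in Y(p)$ and $j>\ell(p)$ such that $C_j(v,S^*)$ exceeds entry $j$ of the context. Its region is $B(v,r_j)$ and its rank is $j$. Our assumptions give $j<i$.

All regions lie in $U(a)$. We will use the following observation.

> (∗) A witness of rank at most $j$, whose cell $p$ has level below $j$, has its region inside $B(x_p,2r_j)$.

Sort the witnesses by increasing rank. Within a rank, put the exceptional ones first, and break remaining ties by the order of $W$. The *rivals* of $t$ are the witnesses sorted before $t$ whose regions meet the region of $t$.

We show that the region of each witness contains more points of $S^*$ than the witness has rivals. We can then greedily assign distinct points of $S^*$ to the witnesses, each within its region. This proves the lemma.

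*Regular witnesses.* Let $t$ be regular, with cell $p$ of level $j$. Let a rival have cell $q$.

If $\ell(q)<j$, then (∗) gives $d(p,q)\le19r_j$, and the rival is earlier in $W$ by Lemma 2.4(a). If $\ell(q)=j$, the rival is regular of rank $j$. It is then earlier in $W$ by the tie rule, and $d(p,q)\le34r_j$.

In both cases $d(x_p,x_q)\le128r_j$. By Lemma 2.7(c), just before $t$ is added, the partners of all its rivals lie in $B(x_p,130r_j)$.

This ball also holds the $e=\min\{u(p),\lfloor\omega(p)\varepsilon_{s'}\rfloor\}$ spare tokens of $p$, where $s'$ is the precision with which $p$ was searched. The trial that added them is still in progress, so they are not partners. Since $p$ is not yet filled, $t$ has fewer than $u(p)-e$ rivals. By induction and integrality, $u(p)-e\le S^*(U(p))$.

*Exceptional witnesses.* Let $t$ be exceptional, with rank $j$ and cell $p$. Put $w=x_p$. Let $q$ be the level $j$ ancestor of $p$, and let $u$ be its value when $t$ was created. The region of $t$ contains at least $u+1$ points of $S^*$.

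Let $T$ be the set of witnesses of level below $j$ located within $4r_j$ of $w$. Every rival of $t$ has level below $j$, so by (∗), $T$ contains $t$ and all its rivals. It suffices to prove $|T|\le u+1$.

Let $t''$ be the last member of $T$ in $W$, and consider the moment just before it is added. The cells of any two members of $T$ are within $8r_j$ of each other. By Lemma 2.7(c), the other members of $T$ have distinct partners in $B(w,5r_j)$.

The trial that gave $q$ the value $u$ is still in progress at this moment. This is clear if it is the trial of $a$, or if $t''=t$. Otherwise it is a trial of a core $c$ that equals $q$ or is an ancestor of $q$. Then $\ell(c)\ge j$ and $p\in Z(c)$. By Lemma 2.7(c), the cell of $t''$ also lies in $Z(c)$. So $t$ and $t''$ come from the same trial of $c$.

If $q$ is ordinary, then $B(w,5r_j)$ is not full, since it would stop the cell of $t''$. Hence $|T|-1<u$.

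If $q$ is a core, let $m'$ be the budget of its current trial. At most $m'+1$ members of $T$ come from that trial. The others were created before it. By Lemma 2.7(b), their partners were in $B(q,5r_j)$ when it started, and there were exactly $u-m'$ tokens there at that time. Hence $|T|\le u+1$. □

**Theorem 2.9:** *There is a deterministic polynomial time algorithm that, given an instance of the monotone K-center problem that has a feasible set, finds a set of at most $K$ distinct sites with dilation $\rho=180001$.*

*Proof.* Let $s$ be the least integer with $\omega(\mathrm{root})\varepsilon_s<1$, and call SEARCH$(\mathrm{root},s)$. The root is ordinary, and its empty context is generous. By Lemmas 2.5 and 2.8 we obtain a backup with fewer than $K+1$ tokens. Since $Q(\mathrm{root})=V$, Lemma 2.1 turns it into the required set.

Let $N(a,s)$ bound the number of calls of SEARCH made by SEARCH$(a,s)$, including itself and all nested calls. Each trial of $a$, together with its tail trials, directly searches each member of $\Gamma(a)$ at most once. So

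$$N(a,s)\le1+\sum_{k<s}\ \sum_{p\in\Gamma(a)}N(p,k),$$

and induction gives $N(a,s)\le2^s\omega(a)$. Our choice of $s$ gives $2^s\le2(M\omega(\mathrm{root}))^3$. By Lemma 2.3, the number of calls is polynomial in $n$ and $h$.

Apart from nested searches, each call makes at most $s$ trials, each with at most $h$ tail trials. Each trial handles at most $n(h+1)$ cells and polynomially many tokens. The total time is therefore polynomial. □

The time bound holds even if there is no feasible set, and the dilation of the output can be checked directly.

**Corollary 2.10:** *Let $f_v:[0,\infty]^K\to[0,\infty]$ be nondecreasing, with $f_v(\lambda z)\le\lambda f_v(z)$ for $\lambda\ge1$. Suppose that on rational or infinite arguments its values are rational or infinite and can be computed in polynomial time. Then the minimum of $\max_vf_v(\delta(v,S))$ over $S\subseteq F$, $|S|\le K$, can be approximated within $\rho+1$ in polynomial time.*

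*Proof.* For a threshold $\theta$, put $A_v=\{z:f_v(z)\le\theta\}$. The algorithm either finds a set of value at most $\rho\theta$, or shows by its failure that the optimum exceeds $\theta$. Try $\theta=0$ first. A finite positive optimum has polynomial bit length, so binary search on $\theta$ gives the stated factor. □

## 3. α-Neighbor K-Center Problems with Weights and Costs

In this version, from [12], the total cost of the centers must not exceed a budget. We let α depend on the vertex, so the objective is to minimize

$$\max_{v\notin S}\ w(v)\,\delta^{(\alpha(v))}(v,S).$$

With unit costs, Corollary 2.10 applies: take $f_v(z)=0$ if $z_1=0$, and $f_v(z)=w(v)z_{\alpha(v)}$ otherwise. With general costs, no constant factor is possible unless P = NP.

**Theorem 3.1:** *The α-neighbor problem with weights, costs and vertex-dependent α is NP-hard to approximate within any constant factor.*

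*Proof.* We reduce from vertex cover [9]. Take a graph on $\{1,\ldots,N\}$ with edge set $E\ne\emptyset$, and a bound $k\le N$. Let $L\ge2$ be an integer larger than the claimed factor.

For each edge $e=\{i,j\}$, create a triple of points $e_i,e_j,e_*$. For each $i$, create points $a_i,b_i,g_i$. The triples and the points $g_i$ form the *hub*. Distinct hub points are at distance 1 if they are in the same triple, and at distance $L$ otherwise.

Give height 0 to the hub, height $L^{2i}$ to $a_i$, and height $L^{2i+1}$ to $b_i$. Two distinct points that are not both in the hub are at distance equal to the larger height. This defines an ultrametric.

Let group 0 consist of all the points $e_i$, and let group $i\ge1$ be $\{a_i,b_i\}$. A point of group $i$ costs $(N+1)(N+1-i)$, except that $a_i$ costs one more. The budget is

$$(N+1)\sum_{i=0}^N(|E|+i)+k.$$

The points $e_*$ and $g_i$ cost more than the budget. The requirements are as follows.

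| Point | $\alpha$ | $1/w$ |
|---|---|---|
| $e_*$ | $1$ | $1$ |
| $g_i$ | $\lvert E\rvert+i$ | $L^{2i+1}$ |
| $e_i$ | $\lvert E\rvert+i$ | $L^{2i}$ |
| $a_i,\ b_i$ | $1$ | $L^{2N+1}$ |

Given a vertex cover of size at most $k$, open $a_i$ for each $i$ in the cover and $b_i$ for every other $i$. For each edge $e=\{i,j\}$, choose an endpoint $i$ in the cover and open $e_j$. This solution is within budget and has value at most 1.

Conversely, suppose a solution within budget has value below $L$. All positive weighted distances are powers of $L$, so its value is at most 1. Let $n_i$ be the number of its centers in groups $0,\ldots,i$. The points $e_*$ force a center in each triple, so $n_0\ge|E|$. The points $g_i$ force $n_i\ge|E|+i$.

The cost of the solution is $(N+1)\sum_{i=0}^N n_i$ plus the number of open points $a_i$. Since $k\le N$, all the inequalities above are equalities, and at most $k$ points $a_i$ are open.

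In particular, each edge $e$ has an endpoint $i$ for which $e_i$ is not a center. That point needs $|E|+i$ centers within distance $L^{2i}$. Groups $0,\ldots,i-1$ supply only $|E|+i-1$, so $a_i$ is open. The open points $a_i$ therefore give a vertex cover of size at most $k$. □
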